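# EXACT MORDUKHOVICH SUBDIFFERENTIALS OF LIPSCHITZ COSTS ON SOBOLEV SPACES AND A CONVERSE TO THE ADJOINT INCLUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the Mordukhovich subdifferential of an integral functional on $W^{1,p}$, $1<p<\infty$, for any locally Lipschitz Carathéodory integrand with standard $p$-growth. It is generated by the selections of a pointwise subdifferential that depends on the velocity. Along Sobolev maps this set coincides almost everywhere with Clarke's generalized gradient for definable integrands, but in general it can be much smaller. For a Lipschitz differential equation with a full-rank distributed parameter and a smooth terminal cost, we prove that the solutions of the resulting adjoint inclusion give exactly the Mordukhovich subgradients of the cost. For linear control systems with a $V$-inner semicontinuous solution map we obtain an estimate for the subdifferential of the value function, with equality under additional structural assumptions.

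## 1. INTRODUCTION

Consider the problem of choosing $u\in L^p([0,1],\mathbb R^m)$ and $x\in W^{1,p}([0,1],\mathbb R^n)$, $1<p<\infty$, so as to minimize

$$g(x(1))+\int_0^1L\big(t,x(t),u(t),\theta(t)\big)\,dt \tag{1}$$

subject to

$$\dot x=A(t)x+B(t)u+T(t)\theta,\qquad x(0)=\alpha. \tag{2}$$

The pair $w=(\alpha,\theta)\in W=\mathbb R^n\times L^p([0,1],\mathbb R^k)$ is a parameter. We write $V(w)$ for the optimal value, $S(w)$ for the solution set, and $q=p/(p-1)$.

Toan [22] described the Mordukhovich subgradients of $V$ by an adjoint equation when $g$ and $L$ are smooth. The abstract theorem in [22] permits nonsmooth costs, as do recent directional estimates [18]. To apply such results, one needs the subdifferential of an integral functional on a Sobolev space.

On Lebesgue spaces this question has been studied extensively. By the Aubin–Clarke theorem [7, Section 2.7], subgradients are selections of the pointwise Clarke gradient, with equality for regular integrands. Giner [12] obtained equality without regularity over atomless measures; see also [6, 13, 24]. These spaces allow one to cut and paste functions along measurable sets, and Sobolev spaces do not. There the standard tool is Chang's inclusion [5], which is only an upper estimate. Harder and Wachsmuth [14] studied a related limiting normal cone in Sobolev spaces. We know of no exact formula for general Lipschitz integrands. Likewise, Clarke's adjoint inclusion [7] gives only an upper estimate for the sensitivities of a Lipschitz differential equation.

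We give exact formulas in both cases, without regularity, convexity or directional differentiability.

We use the following notions and facts from [7, 20]. The symbols $\hat\partial$, $\partial$ and $\partial_C$ denote the Fréchet, Mordukhovich and Clarke subdifferentials. Let $\varphi$ be locally Lipschitz on a separable reflexive space. Then $\partial\varphi(z)$ consists of the weak limits of elements of $\hat\partial\varphi(z_k)$ with $z_k\to z$. It is weakly compact, and

$$\partial_C\varphi(z)=\overline{\rm co}\,\partial\varphi(z). \tag{3}$$

The support function of this set is Clarke's derivative $\varphi^\circ(z;\cdot)$. The set (3) contains every weak limit of Gâteaux derivatives at points $z_k\to z$.

The map $S$ is *inner semicontinuous* at $(\bar w,\bar z)\in\operatorname{gph}S$ if every sequence $w_k\to\bar w$ has a subsequence along which some $z_k\in S(w_k)$ converge to $\bar z$. It is *$V$-inner semicontinuous* if this is required only when also $V(w_k)\to V(\bar w)$.

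Let $\Omega\subset\mathbb R^d$ be bounded and open. Put $\mathbb E=\mathbb R^n\times\mathbb R^{n\times d}$ and $jx=(x,\nabla x)$. For $L:\Omega\times\mathbb E\to\mathbb R$, let

$$J(x)=\int_\Omega L(t,jx(t))\,dt .$$

Gradients and subdifferentials of $L$ refer to the variable in $\mathbb E$. A map $x$ is *regular* if $L(t,\cdot)$ is differentiable at $jx(t)$ for a.e. $t$.

An *$\varepsilon$-probe* at $(t,x,v)\in\Omega\times\mathbb E$ is a map

$$\phi(s)=x+v(s-t)+r\tilde\phi\big((s-t)/r\big)$$

on a closed cube $Q\subset\Omega$ with center $t$ and side $r\le\varepsilon$, where $\tilde\phi$ is Lipschitz and $|\tilde\phi|,|\nabla\tilde\phi|\le\varepsilon$. We define

$$\partial^\sharp L(t,x,v)={\rm co}\Big\{\lim_{k\to\infty}\frac1{|Q_k|}\int_{Q_k}\nabla L\big(s,j\phi_k(s)\big)\,ds\Big\}, \tag{4}$$

where the limits are taken over all sequences of regular $\varepsilon_k$-probes at $(t,x,v)$ with $\varepsilon_k\to0$. Thus gradients are averaged along nearly affine maps before passing to the limit. The set (4) can depend on $v$ even when $L$ does not. Its components corresponding to variables absent from $L$ are zero and will be omitted.

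Our assumptions are as follows.

$(H1)$ $L(\cdot,e)$ is measurable, $L(\cdot,0)$ is integrable, and there is $c>0$ with
$$|L(t,e)-L(t,e')|\le c\,(1+|e|+|e'|)^{p-1}|e-e'|\quad\text{for all }t,e,e'.$$

$(H2)$ The matrices $A,B,T$ are measurable and essentially bounded.

$(H3)$ There is $c_3>0$ with $|T^T(t)y|\ge c_3|y|$ for all $y\in\mathbb R^n$ and a.e. $t$.

$(H4)$ The maps $f:[0,1]\times\mathbb R^n\to\mathbb R^n$ and $\ell:[0,1]\times\mathbb R^n\to\mathbb R$ are measurable in $t$ and Lipschitz in $x$ uniformly in $t$, with $f(\cdot,0)\in L^p$ and $\ell(\cdot,0)\in L^1$.

**Theorem 1.1.** *Assume $(H1)$. Let $X$ be a closed subspace of $W^{1,p}(\Omega,\mathbb R^n)$ containing $W_0^{1,p}(\Omega,\mathbb R^n)$, and regard $J$ as a function on $X$. For every $x\in X$ we have $\partial J(x)=\partial_CJ(x)$. This set consists exactly of the functionals*

$$\psi\mapsto\int_\Omega\langle\zeta,j\psi\rangle\,dt,\qquad \zeta\in L^q(\Omega,\mathbb E),\quad \zeta(t)\in\partial^\sharp L(t,jx(t))\ \text{ a.e.} \tag{5}$$

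Theorem 2.5 compares $\partial^\sharp L$ with $\partial_CL$ almost everywhere along Sobolev maps. The first set is contained in the second. They agree for semialgebraic and, more generally, definable integrands, so Chang's inclusion is then an equality. For other integrands, the first can be a point while the second is the largest interval allowed by the Lipschitz constant.

Next let $x_w$ solve $\dot x=f(t,x)+T(t)\theta$, $x(0)=\alpha$, and put

$$\Phi(w)=g(x_w(1))+\int_0^1\ell(t,x_w(t))\,dt,\qquad H(t,x,y)=\langle y,f(t,x)\rangle-\ell(t,x).$$

For example, $\Phi$ may be the cost of a fixed control or of a Lipschitz feedback. Given an arc $\bar x$, let

$$\Gamma(t,y)=\partial^\sharp\big[H(\cdot,\cdot,y)\big]\big(t,\bar x(t),\dot{\bar x}(t)\big).$$

**Theorem 1.2.** *Assume $(H2)$–$(H4)$, let $g$ be continuously differentiable, and put $\bar x=x_{\bar w}$. Then*

$$\partial\Phi(\bar w)=\big\{(-y(0),-T^Ty):\ -\dot y\in\Gamma(t,y)\ \text{a.e.},\ \ y(1)=-\nabla g(\bar x(1))\big\}, \tag{6}$$

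*where $y$ ranges over absolutely continuous arcs.*

The set (6) need not be convex. For definable $f$ and $\ell$, the theorem says that every solution of Clarke's adjoint inclusion yields a Mordukhovich subgradient.

To apply (4) to the cost (1), regard $u$ and $\theta$ as derivatives of auxiliary state components. Then $(H1)$ refers to $e=(x,u,\theta)$. We denote by $\partial^\sharp L[t]\subset\mathbb R^{n+m+k}$ the resulting set along $(\bar x,\bar u,\bar\theta)$.

**Theorem 1.3.** *Assume $(H1)$ and $(H2)$, let $g$ be locally Lipschitz, and let $S$ be $V$-inner semicontinuous at $(\bar w,(\bar x,\bar u))$. If $(\alpha^*,\theta^*)\in\partial V(\bar w)$, then there is $y\in W^{1,q}([0,1],\mathbb R^n)$ with*

$$\alpha^*=-y(0),\quad -y(1)\in\partial g(\bar x(1)),\quad \big(\dot y+A^Ty,\ B^Ty,\ \theta^*+T^Ty\big)\in\partial^\sharp L[t]\ \text{ a.e.} \tag{7}$$

*Conversely, (7) implies $(\alpha^*,\theta^*)\in\partial V(\bar w)$ under the following additional assumptions:*

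(i) *$(H3)$ holds, $S$ is inner semicontinuous at $(\bar w,(\bar x,\bar u))$, and $g$ is $C^1$;*

(ii) *$L=L_1+\ell$, where $L_1(t,\cdot)$ is $C^1$ and $\ell$ is as in $(H4)$;*

(iii) *$\ell(t,x+\xi(t))=\ell(t,x)$ for all $t,x$ whenever $\dot\xi=A\xi+Bu$, $\xi(0)=0$ for some control $u$.*

Condition (iii) says that the control does not act on the nonsmooth term. We do not claim the converse without it.

Section 2 proves Theorem 1.1, using the blow-up idea of Fonseca and Müller [11], and evaluates (4). Section 3 proves Theorems 1.2 and 1.3 and a maximum principle with the new adjoint inclusion. Generalized derivatives based on integration along curves also occur in Sussmann's work [21], with a different definition and purpose.

## 2. THE COST AS A FUNCTIONAL ON A SOBOLEV SPACE

Throughout this section $(H1)$ holds. Hence $J$ is Lipschitz on bounded sets, and $|\nabla L(t,e)|\le c(1+2|e|)^{p-1}$ wherever the gradient exists. By dominated convergence, $J$ is Gâteaux differentiable at each regular $x$, with derivative $\psi\mapsto\int\langle\nabla L(t,jx),j\psi\rangle dt$.

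Fix a product measurable set $\mathcal N\subset\Omega\times\mathbb E$ whose sections $\mathcal N_t$ are null and contain the nondifferentiability points of $L(t,\cdot)$. From now on, *regular* means that $jx(t)\notin\mathcal N_t$ a.e. Lemma 2.2 shows that this choice does not affect (4).

We use Lipschitz truncation [2, Section 5.3] in the following form.

(T) If $\|\phi\|_{BV}\le\delta^2$ on the unit cube and $\delta$ is small, then $\phi$ agrees outside a set of measure at most $C\delta$ with a map of $W^{1,\infty}$ norm at most $C\delta$.

**Lemma 2.1.** *Let $O\subset\Omega$ be open, let $x,\psi\in W^{1,p}(O,\mathbb R^n)$, and let $\lambda,\delta>0$.*

(a) *There is a smooth $h$ with $\|h\|_{1,\infty}<\delta$ and $jh=0$ outside $O$ such that $x+h$ is regular on $O$.*

(b) *There are a smooth $h$ with the same bound and vanishing property, and $\lambda'\in(0,\lambda)$, such that $x'=x+h+\lambda'\psi$ is regular on $O$ and*
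$$\int_O\langle\nabla L(t,jx'),j\psi\rangle\,dt\ge\int_O\frac{L(t,jx+\lambda j\psi)-L(t,jx)}{\lambda}\,dt-\delta .$$

*Proof.* Take a smooth $\chi\ge0$ that is positive exactly on $O$, and put $h=\chi a$ with $a$ affine. For $t\in O$, the map $a\mapsto j(\chi a)(t)$ is a linear isomorphism onto $\mathbb E$. By Fubini's theorem, $x+\chi a$ is regular for a.e. $a$. This proves (a).

Similarly, for a.e. $a$ the map $x+\chi a+\lambda'\psi$ is regular for a.e. $\lambda'$. Choose such an $a$ so small that replacing $x$ by $x+\chi a$ changes the integrated difference quotient by less than $\delta$. The new quotient is the mean over $\lambda'\in(0,\lambda)$ of the left side in (b). ∎

**Lemma 2.2.** *The set (4) is nonempty, compact and independent of $\mathcal N$. Its support function $L^\sharp(t,e;\eta)$ is Borel in $(t,e)$.*

*Proof.* Regular probes exist by Lemma 2.1(a), and the averages in (4) are bounded. Their limit set is therefore nonempty and compact. Moreover, $L^\sharp(t,e;\eta)$ is the limit as $\varepsilon\downarrow0$ of the supremum of $|Q|^{-1}\int_Q\langle\nabla L(s,j\phi),\eta\rangle ds$ over regular $\varepsilon$-probes.

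Let $\psi$ be affine with $j\psi(t)=\eta$, so that $j\psi=\eta+O(r)$ on $Q$. We claim that

$$L^\sharp(t,e;\eta)=\lim_{\varepsilon\downarrow0}\ \sup\frac1{|Q|}\int_Q\frac{L(s,j\phi+\lambda j\psi)-L(s,j\phi)}{\lambda}\,ds,$$

where the supremum is over all $\varepsilon$-probes and all $0<\lambda<\varepsilon r$. Letting $\lambda\downarrow0$ for regular probes gives "$\le$". Lemma 2.1(b) gives "$\ge$", since for small $\delta$ it produces a regular $C\varepsilon$-probe.

This formula does not involve $\mathcal N$. For fixed $r,\tilde\phi,\lambda$, the quotient is continuous in $(t,e)$ on the open set where it is defined. To see this, approximate $j\phi$ uniformly by simple functions and use continuity of translations in $L^1$. Thus each supremum is lower semicontinuous, and the limit is Borel. ∎

Fix $x\in W^{1,p}(\Omega,\mathbb R^n)$ and put $D(t)=\partial^\sharp L(t,jx(t))$. This multifunction is measurable and bounded by an $L^q$ function. Its set $\mathcal S$ of measurable selections is convex and weakly compact in $L^q$.

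Call a simple function $\eta:\Omega\to\mathbb E$ *exposing* if, for a.e. $t$, the function $\langle\cdot,\eta(t)\rangle$ has a unique maximizer $\zeta_\eta(t)$ on $D(t)$.

**Lemma 2.3.** *The selections $\zeta_\eta$, with $\eta$ exposing, are weakly dense in $\mathcal S$.*

*Proof.* Each support function is differentiable almost everywhere. By Fubini's theorem there is a dense sequence of exposing constants $e_i\in\mathbb E$. Comparing support functions gives $D(t)=\overline{\rm co}\{\zeta_{e_i}(t):i\ge1\}$ a.e.

Every element of $\mathcal S$ is therefore an $L^q$ limit of finite convex combinations $\sum_i\lambda_i(t)\zeta_{e_i}(t)$ with measurable weights. By Lyapunov's convexity theorem, each combination is a weak limit of functions $\sum_i1_{E_i}\zeta_{e_i}$, where $(E_i)$ partitions $\Omega$. Such a function is $\zeta_\eta$ for $\eta=\sum_i1_{E_i}e_i$. ∎

**Proposition 2.4.** (a) *If $x_k\to x$ in $W^{1,p}$, the $x_k$ are regular, and $\nabla L(\cdot,jx_k)\rightharpoonup\zeta$ in $L^q$, then $\zeta\in\mathcal S$.*

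(b) *Every $\zeta\in\mathcal S$ arises in this way, with $x_k-x\in W_0^{1,p}$.*

*Proof.* Let $P_t(s)=x(t)+\nabla x(t)(s-t)$, and let $Q_r$ be the cube with center $t$ and side $r$. For a.e. $t$ we have [10, Section 6.1]

$$\frac1{|Q_r|}\int_{Q_r}\big(r^{-p}|x-P_t|^p+|\nabla x-\nabla P_t|^p\big)\,ds\to0\quad\text{as }r\downarrow0. \tag{8}$$

(a) Let $t$ satisfy (8) and be a Lebesgue point of $\zeta$. Choose $k=k(r)$ so large that (8) holds with $x_k$ in place of $x$, with the same $P_t$, and that the mean of $\nabla L(\cdot,jx_k)$ over $Q_r$ tends to $\zeta(t)$.

After rescaling, (T) gives $\varepsilon_r$-probes $\phi_r$ at $(t,jx(t))$, with $\varepsilon_r\to0$, which agree with $x_k$ on compact sets $K_r$ satisfying $|Q_r\setminus K_r|=o(|Q_r|)$. The gradients also agree a.e. on $K_r$. Applying Lemma 2.1(a) off $K_r$, we make $\phi_r$ regular.

The means of $|\nabla L(\cdot,jx_k)|^q$ and $|\nabla L(\cdot,j\phi_r)|^q$ over $Q_r$ stay bounded. By Hölder's inequality, the mean of $\nabla L(\cdot,j\phi_r)$ also tends to $\zeta(t)$. Hence $\zeta(t)\in D(t)$.

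(b) Fix an exposing $\eta$ and $\delta\in(0,1/2)$, and put $\gamma=\langle\zeta_\eta,\eta\rangle\in L^q$. Let $t$ satisfy (8) and be a Lebesgue point of $\eta$ and $\gamma$. By (4), there are arbitrarily small cubes $Q$ centered at $t$, of side $r$, and regular probes $\phi$ on them with

$$\int_Q\langle\nabla L(s,j\phi),\eta\rangle\,ds\ge\int_Q(\gamma-\delta)\,ds,\qquad \int_Q\big(r^{-p}|\phi-x|^p+|\nabla\phi-\nabla x|^p\big)ds\le\delta^{2p}|Q| .$$

Vitali's covering theorem gives finitely many disjoint such cubes $Q_i$, with sides $r_i\le1$ and probes $\phi_i$, covering $\Omega$ up to measure $\delta$. Let $Q_i'$ be the concentric cube of side $(1-\delta)r_i$. Choose cutoffs $\rho_i$ supported in $Q_i$, equal to $1$ on $Q_i'$, with $|\nabla\rho_i|\le C/(\delta r_i)$. Put

$$x_\delta=x+\sum_i\rho_i(\phi_i-x).$$

Then $\|x_\delta-x\|_{1,p}\le C\delta$. Applying Lemma 2.1(a) off $\bigcup Q_i'$, we make $x_\delta$ regular while keeping this bound and $x_\delta-x\in W_0^{1,p}$.

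The complement of $\bigcup Q_i'$ has measure $O(\delta)$. The functions $\nabla L(\cdot,jx_\delta)$ and $\sum_i1_{Q_i}\nabla L(\cdot,j\phi_i)$ are bounded in $L^q$ independently of $\delta$. Consequently,

$$\int_\Omega\langle\nabla L(t,jx_\delta),\eta\rangle\,dt\ge\int_\Omega\gamma\,dt-C\delta^{1/p}.$$

By (a), each weak cluster point $\zeta$ as $\delta\downarrow0$ belongs to $\mathcal S$. Thus $\langle\zeta,\eta\rangle\le\gamma$ a.e., and the last inequality forces $\zeta=\zeta_\eta$.

This proves (b) for every $\zeta_\eta$. The general case follows from Lemma 2.3 by a diagonal argument, because the weak topology of $L^q$ is metrizable on bounded sets. ∎

*Proof of Theorem 1.1.* Write $j^*\zeta$ for the functional (5). Proposition 2.4(b) represents each element of $j^*\mathcal S$ as a weak limit of Gâteaux derivatives of $J$. Hence $j^*\mathcal S\subset\partial_CJ(x)$.

Let $\psi\in X$. Apply Lemma 2.1(b) to difference quotients converging to $J^\circ(x;\psi)$. We obtain regular $x_k\to x$ with
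$$\liminf_k\int_\Omega\langle\nabla L(t,jx_k),j\psi\rangle\,dt\ge J^\circ(x;\psi).$$
By Proposition 2.4(a), $J^\circ(x;\psi)\le\max_{\zeta\in\mathcal S}\langle j^*\zeta,\psi\rangle$. Since $j^*\mathcal S$ is convex and weakly compact, $\partial_CJ(x)=j^*\mathcal S$.

It remains to show that $j^*\mathcal S\subset\partial J(x)$. Let $\eta$ be exposing. There are $\psi_k\in C_c^\infty(\Omega,\mathbb R^n)$ with $j\psi_k\to\eta$ a.e. Indeed, approximate $\eta$ in measure by functions constant on small cubes. On each cube take the affine map with that value and gradient at the center, and cut it off near the faces.

By (3) and weak compactness, some $j^*\zeta_k\in\partial J(x)$, with $\zeta_k\in\mathcal S$, maximizes $\langle\cdot,\psi_k\rangle$ on $j^*\mathcal S$. By measurable selection, $\zeta_k(t)$ maximizes $\langle\cdot,j\psi_k(t)\rangle$ on $D(t)$ for a.e. $t$. Since the limiting maximizer is unique, $\zeta_k\to\zeta_\eta$ a.e., and hence in $L^q$. Thus $j^*\zeta_\eta\in\partial J(x)$. Lemma 2.3 and the weak closedness of $\partial J(x)$ finish the proof. ∎

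We now evaluate (4). *Definable* refers to an o-minimal expansion of the real field [8]. Part (c) below is related to the chain rules of Marcus and Mizel [19] and of Ambrosio and Dal Maso [1].

**Theorem 2.5.** *Assume $(H1)$ and let $x\in W^{1,p}(\Omega,\mathbb R^n)$. The following hold for a.e. $t$.*

(a) *$\partial^\sharp L(t,jx(t))\subset\partial_CL(t,jx(t))$.*

(b) *If $L$ is definable, equality holds in (a).*

(c) *Suppose $L=\ell(x)$. Every $a\in\partial^\sharp\ell(jx(t))$ satisfies $a^T\nabla x(t)=\nabla(\ell\circ x)(t)$. The set $\partial^\sharp\ell(jx(t))$ equals $\{\nabla\ell(x(t))\}$ if $\nabla x(t)$ has rank $n$, and equals $\partial_C\ell(x(t))$ if $\nabla x(t)=0$.*

*Proof.* Since $D$ is the pointwise closure of countably many selections, it suffices to verify the inclusion in (a) and the identity in (c) for each $\zeta\in\mathcal S$. Choose $x_k$ as in Proposition 2.4(b), with $jx_k\to jx$ a.e.

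(a) By Mazur's lemma, $\zeta(t)$ belongs to the convex hull of the cluster points of $\nabla L(t,jx_k(t))$. These lie in $\partial_CL(t,jx(t))$.

(c) Regularity gives $\nabla(\ell\circ x_k)=\nabla\ell(x_k)^T\nabla x_k$. The first factor converges weakly in $L^q$ and the second strongly in $L^p$. Passing to the limit in distributions gives the identity.

Where $\nabla x$ has rank $n$, the identity determines $a$. On this set, the coarea formula shows that preimages of null sets are null. So $\ell$ is differentiable at $x(t)$ for a.e. such $t$, and $a=\nabla\ell(x(t))$. Where $\nabla x(t)=0$, constant probes produce every limiting gradient of $\ell$ at $x(t)$, and (a) gives equality.

(b) We use cell decomposition, definable choice and uniform finiteness from [8]. For an open ball $\mathcal B\subset\mathbb E$ with rational center and radius, let
$$G_t=\{e: L(t,\cdot)\text{ is }C^1\text{ near }e,\ \nabla L(t,e)\in\mathcal B\},\qquad \mathcal A=\{(t,e):e\in\overline{G_t}\}.$$
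A definable function is $C^1$ off a closed null set, which can be ignored in computing its Clarke gradient. It is therefore enough to show that $D(t)$ meets $\overline{\mathcal B}$ for a.e. $t$ with $(t,jx(t))\in\mathcal A$.

Decompose $\mathcal A$ into $C^1$ cells, ordering the variables as $(t,x,v)$. Let $M$ be one cell and $M_0$ its projection to the $(t,x)$ variables. For a.e. $t_0$ with $(t_0,jx(t_0))\in M$, the graph of $\nabla x(t_0)$ is tangent to $M_0$. This follows by differentiating local equations of $M_0$ along $(t,x(t))$.

For such $t_0$, the implicit function theorem gives a definable $C^1$ map $\kappa$ near $t_0$, with graph in $M_0$ and $j\kappa(t_0)=jx(t_0)$. The cell structure gives a continuous definable $v$ with $v(t_0)=\nabla x(t_0)$ and $(t,\kappa(t),v(t))\in M$. By definable choice there is a definable family $(\omega_\sigma,\omega'_\sigma)$, $\sigma>0$, with
$$|\omega_\sigma|+|\omega_\sigma'|<\sigma,\qquad (\kappa+\omega_\sigma,\ v+\omega'_\sigma)(t)\in G_t .$$

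Fix a small $\varepsilon>0$ and then a sufficiently small cube $Q$ centered at $t_0$. On lines parallel to the axes, each component of $\omega_\sigma$ has a uniformly bounded number of intervals of continuity and monotonicity. Hence $\|\omega_\sigma\|_{BV(Q)}=O(\sigma)$. Take $\sigma$ small, put $v'=v+\omega'_\sigma$, and apply (T). We obtain an $\varepsilon$-probe $\phi$ at $(t_0,jx(t_0))$ with $|v'-\nabla\phi|\le2\varepsilon$ and $(\phi,v')(t)\in G_t$ outside a set of measure $\varepsilon|Q|$. Since $G_t$ is open, there is $\rho>0$ such that the $\rho$-ball about $(\phi,v')(t)$ lies in $G_t$ outside a set of measure $2\varepsilon|Q|$.

Divide $Q$ into equal small cubes. On each one, add to $\phi$ the affine map vanishing at the center whose gradient is the mean of $v'-\nabla\phi$, cut off in a layer of relative width $\sqrt\varepsilon$. For a fine enough subdivision, the result is a $C\sqrt\varepsilon$-probe $\phi'$ with $|j\phi'-(\phi,v')|<\rho/2$ outside a set of measure $C\sqrt\varepsilon|Q|$.

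Regularize $\phi'$ by Lemma 2.1(a), changing $j\phi'$ by much less than $\rho$. The mean of $\nabla L$ along the resulting probe is within $C\sqrt\varepsilon$ of $\mathcal B$. Letting $\varepsilon\downarrow0$ proves the claim. ∎

**Example 2.1.** For $n=1$ and any Lipschitz $\ell$, Theorems 1.1 and 2.5(c) give, for $J(x)=\int_\Omega\ell(x)\,dt$,

$$\partial J(x)=\big\{a\in L^q:\ a=\ell'(x)\text{ a.e. on }\{\nabla x\ne0\},\ \ a\in\partial_C\ell(x)\text{ a.e. on }\{\nabla x=0\}\big\}.$$

Choose a periodic $\ell$ whose derivative takes only the values $\pm1$, each on a set of positive measure in every interval. Then $\partial_C\ell\equiv[-1,1]$, so Chang's inclusion says only that $|a|\le1$. In fact, $\partial J(x)$ is a single point whenever $\nabla x\neq0$ a.e.

## 3. PROOFS OF THE RESULTS ON CONTROL SYSTEMS

Assume $(H4)$ and fix $\bar x\in W^{1,p}$. For all the integrands $H(\cdot,\cdot,y)$, use the same set $\mathcal N$, namely the set where $(f,\ell)$ is not differentiable in $x$. Formula (4) then shows that $\Gamma$ is Lipschitz in $y$ in the Hausdorff metric, uniformly in $t$, and has linear growth. It is measurable in $t$ by Lemma 2.2. For a continuous arc $y$, the set $D(t)$ associated with the integrand $H(t,x,y(t))$ and the arc $\bar x$ is $\Gamma(t,y(t))$.

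Let $f_\varepsilon,\ell_\varepsilon,H_\varepsilon$ denote mollifications in $x$. Their use to construct adjoint arcs is due to Warga [23].

**Lemma 3.1.** *Let $\varepsilon_k\downarrow0$, let $x_k\to\bar x$ in $W^{1,p}$, and let uniformly Lipschitz arcs $y_k$ converge uniformly to $y$. If $\dot y_k+\nabla_xH_{\varepsilon_k}(\cdot,x_k,y_k)\to0$ in $L^1$, then $-\dot y\in\Gamma(t,y)$ a.e.*

*Proof.* The functions $\nabla_xH_{\varepsilon_k}(\cdot,x_k,y)$ converge weakly to $-\dot y$. Each is an average of the functions $\nabla_xH(\cdot,x_k+a,y)$ over constants $|a|\le\varepsilon_k$, and $x_k+a$ is regular for a.e. $a$.

Given a bounded measurable $\eta$, choose $a_k$ so that $x_k+a_k$ is regular and $\int\langle\nabla_xH(t,x_k+a_k,y),\eta\rangle dt$ is at least its average. Proposition 2.4(a) gives
$$\int_0^1\langle-\dot y,\eta\rangle\,dt\le\int_0^1\max_{\zeta\in\Gamma(t,y(t))}\langle\zeta,\eta(t)\rangle\,dt .$$
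Since $\eta$ is arbitrary, the inclusion follows. ∎

The next lemma removes the convex hull in (3). Its proof uses the extremal shift of Krasovskii and Subbotin [16]. For a related study of extremal solutions, see [4].

**Lemma 3.2.** *Let $F(t,y)$ have nonempty compact convex values, be measurable in $t$ and uniformly Lipschitz in $y$, and let $F(\cdot,0)$ be bounded. Let $K\subset C([0,1],\mathbb R^n)$ be the solution set of $\dot y\in F(t,y)$, $y(0)=y_0$. Then the extreme points of $\overline{\rm co}\,K$ form a dense subset of $K$.*

*Proof.* The set $K$ is nonempty and compact, and its elements have a common Lipschitz constant $M$ [3, Chapter 2]. By Milman's theorem, $K$ contains the extreme points of $\overline{\rm co}\,K$.

Fix $\bar y\in K$, and put $\tau=1/N$, $t_i=i\tau$ and $z_0=y_0$. Given $z_i$, let $e_i=z_i-\bar y(t_i)$, and let $R_i$ be the compact set reachable at time $t_{i+1}$ from $(t_i,z_i)$. Choose an extreme point $z_{i+1}$ of ${\rm co}\,R_i$ that minimizes $\langle e_i,\cdot\rangle$. It belongs to $R_i$.

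By Filippov's theorem [3, Section 2.4], some solution $z$ starting at $(t_i,z_i)$ satisfies $|\dot z-\dot{\bar y}|\le C|e_i|$. The choice of $z_{i+1}$ gives $\langle e_i,e_{i+1}-e_i\rangle\le C\tau|e_i|^2$. Hence
$$|e_{i+1}|^2\le(1+2C\tau)|e_i|^2+4M^2\tau^2,$$
and so $\max_i|e_i|=O(\sqrt\tau)$.

Put $K_i=\{y\in\overline{\rm co}\,K: y(t_l)=z_l\text{ for }l\le i\}$. These sets are compact, and they are nonempty by concatenation. We show by induction that they are faces of $\overline{\rm co}\,K$. This is clear for $i=0$. If $K_i$ is a face, its extreme points lie in $K$, so their values at $t_{i+1}$ lie in $R_i$. By the Krein–Milman theorem, $y(t_{i+1})\in{\rm co}\,R_i$ for all $y\in K_i$. Since $z_{i+1}$ is extreme in ${\rm co}\,R_i$, the set $K_{i+1}$ is a face of $K_i$.

Any extreme point of $K_N$ is thus extreme in $\overline{\rm co}\,K$, and it lies within $O(\sqrt\tau)$ of $\bar y$. ∎

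*Proof of Theorem 1.2.* Let $K$ be the set of arcs in (6), and put $\Lambda y=(-y(0),-T^Ty)$. The linear map $\Lambda:C([0,1],\mathbb R^n)\to W^*$ is continuous, and it is injective by $(H3)$. By Gronwall's inequality, $w\mapsto x_w$ is Lipschitz into $W^{1,p}$. Hence $\Phi$ is locally Lipschitz.

Suppose that $x_w$ is regular. Difference quotients of trajectories in any fixed parameter direction are bounded and equicontinuous. By dominated convergence, each of their limits solves the linearized equation. Thus $\Phi$ has the Gâteaux derivative $\Lambda y$ at $w$, where

$$-\dot y=\nabla_xH(t,x_w,y),\qquad y(1)=-\nabla g(x_w(1)). \tag{9}$$

The corresponding formula holds at every $w$ for the cost $\Phi_\varepsilon$ defined by $f_\varepsilon$ and $\ell_\varepsilon$.

*Step 1: $\partial\Phi(\bar w)\subset\Lambda K$.* Let $w^*\in\hat\partial\Phi(w)$ and $\delta>0$. The function $\Phi-\langle w^*,\cdot\rangle+\delta\|\cdot-w\|$ has a local minimum at $w$, and $\Phi_\varepsilon\to\Phi$ uniformly on bounded sets. By Ekeland's principle [9], there are $\varepsilon<\delta$ and $w'$ with $\|w'-w\|<\delta$ and $\|\nabla\Phi_\varepsilon(w')-w^*\|\le2\delta$.

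Every element of $\partial\Phi(\bar w)$ is therefore a weak limit of gradients $\nabla\Phi_{\varepsilon_k}(w_k)=\Lambda y_k$, with $\varepsilon_k\to0$ and $w_k\to\bar w$. The associated trajectories converge to $\bar x$ in $W^{1,p}$. The arcs $y_k$ are bounded and uniformly Lipschitz. By Lemma 3.1, a subsequence converges to an element of $K$.

*Step 2: $\Lambda K\subset\partial_C\Phi(\bar w)$.* Let $y\in K$. Apply Proposition 2.4(b) to the integrand $H(t,x,y(t))$. We obtain regular $x_k\to\bar x$ in $W^{1,p}$, with the endpoints of $\bar x$, such that
$$r_k:=\nabla_xH(\cdot,x_k,y)+\dot y\rightharpoonup0 .$$
By $(H2)$ and $(H3)$, $T^+=T^T(TT^T)^{-1}$ is essentially bounded. Put
$$\theta_k=\bar\theta+T^+\big(\dot x_k-\dot{\bar x}-f(\cdot,x_k)+f(\cdot,\bar x)\big).$$
Then $w_k=(\bar\alpha,\theta_k)\to\bar w$ and $x_{w_k}=x_k$. The solution $y_k$ of (9) at $w_k$ satisfies
$$y_k(t)-y(t)=\int_t^1\big(D_xf(s,x_k)^T(y_k-y)+r_k\big)\,ds .$$
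The integrals $\int_t^1r_k\,ds$ tend to zero uniformly. Gronwall's inequality gives $y_k\to y$ uniformly. Thus $\Lambda y$ is a limit of Gâteaux derivatives of $\Phi$.

*Step 3.* Steps 1 and 2, together with (3), give $\overline{\rm co}\,\partial\Phi(\bar w)=\Lambda(\overline{\rm co}\,K)$. By Milman's theorem, the weakly compact set $\partial\Phi(\bar w)$ contains all extreme points of this hull. Since $\Lambda$ is injective, these are the images of the extreme points of $\overline{\rm co}\,K$. By Lemma 3.2, with time reversed, they are dense in $\Lambda K$. Hence $\Lambda K\subset\partial\Phi(\bar w)$. ∎

*Proof of Theorem 1.3.* Let $\vartheta(w,u)$ be the cost (1) after solving (2). As in the first step of the proof of [22, Theorem 2.1], $V$-inner semicontinuity gives $((\alpha^*,\theta^*),0)\in\partial\vartheta(\bar w,\bar u)$; see also [20, Theorem 1.108].

The solution $x$ of (2) depends linearly and continuously on $(w,u)$, and $(w,u)\mapsto x(1)$ is onto. Apply the limiting sum rule and the surjective chain rule [20] to $\vartheta$ and its terminal term. For the integral term, use Clarke's chain rule [7, Theorem 2.3.10] and Theorem 1.1. We obtain $\gamma\in\partial g(\bar x(1))$ and an $L^q$ selection $(a,b,c)$ of $\partial^\sharp L[\cdot]$ such that
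$$\langle\alpha^*,\alpha\rangle+\int_0^1\langle\theta^*,\theta\rangle dt=\langle\gamma,x(1)\rangle+\int_0^1\big(\langle a,x\rangle+\langle b,u\rangle+\langle c,\theta\rangle\big)dt$$
for all $(\alpha,\theta,u)$.

Let $\dot y+A^Ty=a$ and $y(1)=-\gamma$. Integration by parts turns the right side into
$$-\langle y(0),\alpha\rangle+\int_0^1\big(\langle b-B^Ty,u\rangle+\langle c-T^Ty,\theta\rangle\big)dt .$$
This proves (7).

Now assume (i)–(iii). Let $\vartheta_1$ and $V_1$ be the cost and value defined by $g$ and $L_1$. By (iii), $\vartheta=\vartheta_1+\Phi$ and $V=V_1+\Phi$, where $\Phi$ is the function of Theorem 1.2 for $f=Ax+B\bar u$, running cost $\ell$ and zero terminal cost. In particular, the two problems have the same solutions. The function $\vartheta_1$ is $C^1$ by $(H1)$.

Let $w_k,w_k'\to\bar w$. Along a subsequence, choose corresponding optimal controls $u_k,u_k'\to\bar u$. Then
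$$\vartheta_1(w_k',u_k')-\vartheta_1(w_k,u_k')\le V_1(w_k')-V_1(w_k)\le\vartheta_1(w_k',u_k)-\vartheta_1(w_k,u_k).$$
So $V_1$ is strictly differentiable at $\bar w$, with gradient $(-y_1(0),\nabla_\theta L_1-T^Ty_1)$. Here $\dot y_1+A^Ty_1=\nabla_xL_1$ and $y_1(1)=-\nabla g(\bar x(1))$, with derivatives evaluated along the reference solution. Consequently, $\partial V(\bar w)=\nabla V_1(\bar w)+\partial\Phi(\bar w)$.

Gradients of $L_1$ converge strongly in $L^q$ along convergent sequences of arguments. Proposition 2.4 therefore gives
$$\partial^\sharp L[t]=\nabla L_1+\partial^\sharp\ell(t,j\bar x(t))\times\{0\}\times\{0\}\quad\text{a.e.}$$
If $y$ satisfies (7), then $y-y_1$ solves the adjoint inclusion for $\Phi$. Theorem 1.2 yields $\Lambda(y-y_1)\in\partial\Phi(\bar w)$, and so $(\alpha^*,\theta^*)\in\partial V(\bar w)$. ∎

The new inclusion can also replace Clarke's in the maximum principle with endpoint constraints. For other forms of the nonsmooth necessary conditions, see [7, 15].

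**Theorem 3.3.** *Let $U\subset\mathbb R^m$ and $C\subset\mathbb R^{2n}$ be closed, and let $g:\mathbb R^{2n}\to\mathbb R$ be Lipschitz. Let $f:[0,1]\times\mathbb R^n\times U\to\mathbb R^n$ be bounded, measurable in $t$, continuous in $u$, and Lipschitz in $x$ uniformly in $(t,u)$. Suppose $(\bar x,\bar u)$ minimizes $g(x(0),x(1))$ subject to*
$$\dot x=f(t,x,u),\qquad u(t)\in U,\qquad (x(0),x(1))\in C.$$
*Define $\Gamma$ using $H=\langle y,f(t,x,\bar u(t))\rangle$, and put $\bar e=(\bar x(0),\bar x(1))$. Then there are $\lambda\ge0$ and a Lipschitz arc $y$, not both zero, such that*
$$-\dot y\in\Gamma(t,y),\qquad \langle y,\dot{\bar x}\rangle=\max_{u\in U}\langle y,f(t,\bar x,u)\rangle\quad\text{a.e.},$$
$$(y(0),-y(1))\in\lambda\partial g(\bar e)+N(\bar e;C),$$
*where $N$ is the Mordukhovich normal cone.*

*Proof.* Consider triples $z=(\alpha,u,e)$, with $u$ a measurable $U$-valued control and $e\in C$. They form a complete space under
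$$\mathrm d(z,z')=|\alpha-\alpha'|+|\{u\ne u'\}|+|e-e'| .$$
Let $x$ be the trajectory determined by $(\alpha,u)$. For $\delta>0$, put
$$F(z)=\Big((g(e)-g(\bar e)+\delta)_+^2+|(\alpha,x(1))-e|^2\Big)^{1/2}.$$
This function is continuous and positive, and it equals $\delta$ at the reference triple. By Ekeland's principle, some $z_\delta$ within $\sqrt\delta$ of that triple minimizes $F+\sqrt\delta\,\mathrm d(\cdot,z_\delta)$.

Replacing $f$ by $f_\varepsilon$ gives a function $F_\varepsilon=F+O(\varepsilon)$, uniformly in $z$. For sufficiently small $\varepsilon<\delta$, a second application of Ekeland's principle gives $z'$ within $\delta$ of $z_\delta$ that minimizes $F_\varepsilon+2\sqrt\delta\,\mathrm d(\cdot,z')$ and satisfies $F_\varepsilon(z')>0$. Let $x'$ be its trajectory for $f_\varepsilon$. Put
$$\lambda'=\frac{(g(e')-g(\bar e)+\delta)_+}{F_\varepsilon(z')},\qquad \nu=(\nu_0,\nu_1)=\frac{(\alpha',x'(1))-e'}{F_\varepsilon(z')},$$
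so that $\lambda'^2+|\nu|^2=1$. Let $-\dot y'=D_xf_\varepsilon(t,x',u')^Ty'$ and $y'(1)=-\nu_1$.

Variations of $\alpha$ and $e$, and needle variations of $u$, give
$$|\nu_0-y'(0)|\le2\sqrt\delta,\qquad \operatorname{dist}\big(\nu,\lambda'\partial g(e')+N(e';C)\big)\le2\sqrt\delta,$$
$$\langle y',f_\varepsilon(t,x',u)-f_\varepsilon(t,x',u')\rangle\le2\sqrt\delta\quad\text{for all }u\in U\text{ and a.e. }t.$$

As $\delta\downarrow0$, we have $|\{u'\ne\bar u\}|\to0$ and $x'\to\bar x$ in $W^{1,p}$. Along a subsequence, $(\lambda',\nu,y')$ converges. Lemma 3.1 gives the adjoint inclusion. The last two displays give the transversality and maximum conditions, and the normalization gives nontriviality. ∎

**Example 3.1.** Let $f(x,u)=u+\ell(x)$, with $U\subset\mathbb R$ compact and $\ell$ the periodic function of Example 2.1. Clarke's adjoint inclusion says only that $|\dot y|\le|y|$. Theorem 3.3 gives the equation $-\dot y=\ell'(\bar x)y$ a.e. on $\{\dot{\bar x}\ne0\}$.

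**Example 3.2.** In Theorem 1.2, take $f(x)=(|x_2|,|x_3|,0)$, $\ell=0$, $g(x)=x_1$, $T=I$ and $\bar w=0$. By Theorem 2.5(b), $\partial\Phi(0)$ consists of the pairs $(-y(0),-y)$ with
$$y_1=-1,\qquad|\dot y_2|\le1,\qquad|\dot y_3|\le|y_2|,\qquad y_2(1)=y_3(1)=0 .$$
Both arcs $\big(-1,\pm(1-t),(1-t)^2/2\big)$ qualify, but their midpoint does not. Thus $\partial\Phi(0)\ne\partial_C\Phi(0)$.

**Example 3.3.** Assumption $(H3)$ cannot be dropped from Theorem 1.2. Take $n=1$, $f(x)=|x|$, $\ell=0$, $g(x)=-x$ and $\bar w=0$. The values $-y(0)$ allowed by (6) fill the interval $[-e,-1/e]$. If $T=1$, all of them occur as first components of subgradients. If $T=0$, then $\Phi(w)=\min\{-e\alpha,-\alpha/e\}$, and only the two endpoints occur. For a different description of sensitivities of nonsmooth flows, based on conservative Jacobians, see [17].
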